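# Tracking on a budget with a single potential: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** The Randomized Budget Perceptron keeps at most $B$ support vectors by evicting one at random. Its shifting mistake bound, stated by Cavallanti, Cesa-Bianchi, and Gentile, has a free parameter $\varepsilon\in(0,1)$. We analyze the algorithm with one potential, a Huber function of the distance to the rescaled comparison vector. The argument needs no estimate on the norm of the weights once evictions begin. It gives the published bound, with a smaller additive term, for all $\varepsilon\le 2/3$, and for all $\varepsilon$ when there is no shift. For $\varepsilon>2/3$ our shift term carries an extra factor. We show that the published statement cannot be proved in full, because it is false for $\varepsilon$ close to 1. The smallest factor that repairs it has order $\sqrt{\ln(1/(1-\varepsilon))}$.

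**Keywords** Mistake bounds · Perceptron algorithm · Budget algorithms · Shifting targets · Potential functions

## 1 Introduction

A kernel Perceptron stores an instance at every mistake, so on noisy data it eventually exhausts its memory. The Randomized Budget Perceptron (RBP) of Cavallanti, Cesa-Bianchi, and Gentile (2007) avoids this by overwriting a random stored instance. The main result of that paper, its Theorem 5, compares the number $M$ of mistakes to the hinge loss $D$ of any sequence of classifiers with total shift $S_{\rm tot}$ and largest norm $U\le\frac{1-\varepsilon}{1+\varepsilon}\sqrt B$. It asserts that, for every $\varepsilon\in(0,1)$,

$$\varepsilon\,\mathbb E M\le \mathbb E D+S_{\rm tot}\sqrt B+UB+\frac{U\sqrt B}{2}\ln\frac{B}{2\varepsilon}.\tag{1}$$

The original argument rests on two estimates for the weight vector $w_t$. One is a Wald-type bound on the sum of its norms over a random number of updates. The other is the claim that $\mathbb E\|w_t\|\le\sqrt B$ at each fixed trial. This claim is incorrect, as a four-trial example in Section 3 shows.

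The closest earlier simplification is due to Sutskever (2009). He views random eviction as noisy $L_2$ regularization and obtains bounds of a similar kind from a variant of the regret theorem of Zinkevich (2003). We share that view of eviction, and we start from the squared distance that underlies such regret theorems. (Our comparison with his work concerns method; we have not compared constants.)

The drawback of the squared distance is that it charges each shift at a rate depending on $\|w_t\|$. We therefore let the potential grow only linearly beyond a threshold, as in the loss function of Huber (1964). Shifts then have a fixed price, and concavity reduces an update to the expansion of one square. Neither of the two norm estimates is needed, nor is a regret theorem. A related difficulty with unbounded weights is treated by Jacobsen and Cutkosky (2022) through the design of the algorithm, whereas here the algorithm is given.

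Our proof yields (1) when $\varepsilon\le2/3$ or $S_{\rm tot}=0$. **It does not yield (1) for every $\varepsilon$, and no proof can: (1) is false for all $\varepsilon$ sufficiently close to 1.** For every $\varepsilon>2/3$ we prove (1) with a factor on the shift term, and we determine the best order of this factor.

After fixing notation, we give the short proof in Section 2. Section 3 contains the counterexample and the matching upper bound, neither of which is needed for Section 2. Section 4 lists open problems.

### 1.1 Definitions and notation

The examples $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$, with $\|x_t\|=1$, and the comparison vectors $u_t\in\mathbb R^d$ are fixed in advance for $t=1,\dots,n$. Put $z_t=y_tx_t$ and $u_{n+1}=u_n$. Let $w_t$ be the weight vector at the start of trial $t$. The prediction is $\mathrm{SGN}(w_t^\top x_t)$, where $\mathrm{SGN}(0)$ is a fixed label. Let $m_t$ be the indicator of a mistake, so that $m_t=1$ implies $w_t^\top z_t\le0$.

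With $\ell_t=\max\{0,1-u_t^\top z_t\}$ and $s_t=\|u_{t+1}-u_t\|$, define

$$M=\sum_{t=1}^n m_t,\qquad D=\sum_{t=1}^n m_t\ell_t,\qquad S_{\rm tot}=\sum_{t=1}^n s_t,\qquad U=\max_t\|u_t\|.$$

As in the original theorem, $D$ counts mistaken trials only. We write $\mathbb E_t$ for expectation given the evictions before trial $t$, which determine $w_t$ and $m_t$. Throughout,

$$r=\frac{1-\varepsilon}{1+\varepsilon}.$$

## 2 A potential for the randomized budget Perceptron

The algorithm is recalled in Fig. 1. About the evicted vector, this section uses only that $\|Q_t\|=1$ and $\mathbb E_tQ_t=w_t/B$.

> **Parameter:** integer budget $B\ge2$.
> **Initialization:** empty storage, $w_1=0$.
> **For** $t=1,2,\dots$, predict $\mathrm{SGN}(w_t^\top x_t)$ and observe $y_t$.
> 1. If the prediction is correct, set $w_{t+1}=w_t$.
> 2. If it is wrong and fewer than $B$ vectors are stored, store $z_t$ and set $w_{t+1}=w_t+z_t$.
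> 3. Otherwise, replace a uniformly chosen stored vector $Q_t$ by $z_t$ and set $w_{t+1}=w_t+z_t-Q_t$.

**Fig. 1** The RBP algorithm

### 2.1 Analysis

The first lemma chooses a scale $\eta$. Its proof, in Appendix A, checks the discriminants of two quadratics.

**Lemma 1.** *Let $\varepsilon\in(0,1)$ and $L=\max\{1,1/\sqrt{3(1-\varepsilon)}\}$. There is $\eta\ge r/2$ such that*

$$g(\xi):=1-\eta-r\xi+\eta\xi^2\ \ge\ \varepsilon\max\{1,\xi/L\}\qquad\text{for all }\xi\ge0.$$

**Theorem 2.** *Let $B\ge2$, $\varepsilon\in(0,1)$ and $L=\max\{1,1/\sqrt{3(1-\varepsilon)}\}$. For any examples with unit-norm instances and any comparison vectors with $U\le r\sqrt B$, RBP satisfies*

$$\varepsilon\,\mathbb EM\le\mathbb ED+L\,S_{\rm tot}\sqrt B+U\sqrt B.\tag{2}$$

*Remark 3.* For $\varepsilon\le2/3$ we have $L=1$, so (2) implies (1). This range includes the limit $\varepsilon\to0$, in which $U$ approaches the optimal threshold $\sqrt B$. If $S_{\rm tot}=0$, then (2) implies (1) for every $\varepsilon$.

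*Remark 4.* For $\varepsilon=1/2$ and $U=\sqrt B/3$, the case singled out in the original paper, (2) reads $\mathbb EM\le2\,\mathbb ED+6US_{\rm tot}+6U^2$. The additive term obtained from (1) is cubic in $U$.

**Proof of Theorem 2:** Take $\eta$ from Lemma 1 and define

$$\Phi(w,u)=\phi\bigl(\|w-u/\eta\|^2\bigr),\qquad \phi(0)=0,\qquad \phi'(s)=\frac\eta2\min\bigl\{1,L\sqrt{B/s}\bigr\}.$$

The function $\phi$ is concave, and $0\le\phi(s)\le\eta s/2$. The derivative of $\rho\mapsto\phi(\rho^2)$ lies in $[0,\eta L\sqrt B]$, so $\Phi$ is $L\sqrt B$-Lipschitz in $u$. Write $\Phi_t=\Phi(w_t,u_t)$.

*Full storage.* Consider a mistaken trial with an eviction, and drop the subscript $t$. Put $h=w-u/\eta$ and $\xi=\|h\|/\sqrt B$. Since $\mathbb E_tQ=w/B$,

$$
\begin{aligned}
\frac\eta2\Bigl(\mathbb E_t\|h+z-Q\|^2-\|h\|^2\Bigr)
&=\eta+\eta\Bigl(1-\frac1B\Bigr)w^\top z-u^\top z-\frac{\eta\|h\|^2+u^\top h}{B}\\
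&\le\eta+(\ell-1)-\eta\xi^2+r\xi\ =\ \ell-g(\xi).
\end{aligned}
$$

Here we used $w^\top z\le0$, $u^\top z\ge1-\ell$ and $\|u\|\le r\sqrt B$. Bounding $\phi$ by its tangent at $\|h\|^2$ and applying Lemma 1, we get

$$\mathbb E_t\Phi(w+z-Q,u)-\Phi(w,u)\le\frac{\ell-g(\xi)}{\max\{1,\xi/L\}}\le\ell-\varepsilon.\tag{3}$$

A correct trial leaves $w$ unchanged. By the Lipschitz property, every trial that starts with full storage therefore satisfies

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le m_t(\ell_t-\varepsilon)+L\sqrt B\,s_t.\tag{4}$$

*Filling the storage.* Let $\tau$ be the trial of the $B$th mistake, or $n$ if there is none. Through trial $\tau$ the algorithm is the deterministic Perceptron, and the classical argument (Novikoff, 1962) applies. For $t\le\tau$ we have $\|w_{t+1}\|^2\le\|w_t\|^2+m_t$, hence $\|w_{t+1}\|\le\sqrt B$ and

$$u_{t+1}^\top w_{t+1}-u_t^\top w_t\ge m_t(1-\ell_t)-\sqrt B\,s_t.$$

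Summing these increments and using $\eta\ge r/2$ gives

$$
\begin{aligned}
\Phi_{\tau+1}&\le\frac\eta2\|w_{\tau+1}\|^2-u_{\tau+1}^\top w_{\tau+1}+\frac{U^2}{2\eta}\\
&\le\sum_{t\le\tau}\Bigl(m_t\bigl(\ell_t-1+\tfrac\eta2\bigr)+\sqrt B\,s_t\Bigr)+U\sqrt B.
\end{aligned}\tag{5}
$$

Now $1-\eta/2\ge g(0)\ge\varepsilon$ and $L\ge1$. Adding to (5) the expectations of (4) for $t>\tau$ yields

$$0\le\mathbb E\Phi_{n+1}\le\mathbb ED-\varepsilon\,\mathbb EM+L\,S_{\rm tot}\sqrt B+U\sqrt B.\qquad\square$$

## 3 A counterexample for $\varepsilon$ close to 1

Evictions shrink a long weight vector only when mistakes occur. A fixed sequence can cause mistakes in the runs with a short vector while leaving the other runs alone.

For example, take $B=2$ and $d=1$, let every label be $-\mathrm{SGN}(0)$, and let $(z_1,\dots,z_4)=(1,-1,1,1)$. After two trials the storage is $\{1,-1\}$. Each later trial turns this storage into $\{1,1\}$ with probability $1/2$, and $\{1,1\}$ makes no further mistakes. Hence $\mathbb E\|w_5\|=3/2>\sqrt B$.

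This refutes a step in the proof of (1). To refute (1) itself, we use the same selection effect to reach a norm of order $\sqrt{B\ln B}$. We then make the weight vector turn. A long vector needs many mistakes to turn through a given angle, while the shift of the comparison vector depends only on the angle.

### 3.1 Construction

The next lemma lets us prescribe a component $p_t$ of each $z_t$, called its *payload*, together with a rule for ties.

**Lemma 5.** *Let $b>0$ and let $p_t,v_t$, for $t\le n$, be vectors in a Euclidean space $H$, with $\|p_t\|\le1/2$ and $p_1=\dots=p_B=0$. There are examples with unit-norm instances in a larger space such that $z_t$ has projection $p_t$ on $H$, and the following holds in every run. The first $B$ trials are mistakes. For $t>B$, with $\bar w_t$ the sum of the stored payloads:*

- *trial $t$ is a mistake if $\bar w_t^\top p_t<0$, and is correct if $\bar w_t^\top p_t>0$;*
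- *if $\bar w_t^\top p_t=0$ (a tie), it is a mistake if $\bar w_t^\top v_t<b$, and is correct if $\bar w_t^\top v_t>b$.*

**Proof:** Set $z_t=p_t+q_t$, where the $q_t$ are orthogonal to $H$ and

$$\|q_t\|^2=1-\|p_t\|^2,\qquad q_s^\top q_t=\kappa\,(p_s^\top v_t-b/B)\quad(s<t).$$

For small $\kappa>0$ this symmetric matrix is diagonally dominant with positive diagonal, so such vectors exist. If $k$ vectors are stored, then

$$w_t^\top z_t=\bar w_t^\top p_t+\kappa\,(\bar w_t^\top v_t-kb/B).$$

There are finitely many trials and storages. For small $\kappa$, the first term therefore decides the sign whenever it is nonzero. For $2\le t\le B$ the expression equals $-\kappa kb/B<0$, provided trial 1 was a mistake. We ensure this by taking $y_t=-\mathrm{SGN}(0)$ and $x_t=y_tz_t$. $\square$

Let $B$ be large. All asymptotic notation below refers to $B\to\infty$. Set

$$A=\Bigl\lfloor\frac{\sqrt{B\ln B}}{30}\Bigr\rfloor,\qquad N=\lceil B^{0.05}\rceil,\qquad T=\lceil B^{0.6}\rceil,\qquad\theta=\frac A{4T}.$$

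After the first $B$ trials, the sequence consists of $K$ *cycles* whose payloads lie in mutually orthogonal subspaces. The subspace of a cycle has orthonormal basis $e_1,\dots,e_N,f_1,f_2$. During that cycle we apply Lemma 5 with $v_t=e_1+\dots+e_N$ and $b=A-1/4$. Payloads from earlier cycles do not affect the rule, so we count them as zero. A cycle has three stages.

1. *Selection.* For $i=1,\dots,N$, *attempt $i$* presents $2B$ payloads alternating between $e_i/2$ and $-e_i/2$, followed by $\lceil2B\ln B\rceil$ zero payloads.
2. *Alignment.* For $i=1,\dots,N$, *block $i$* presents the payload $(f_1-e_i)/4$ a total of $A$ times.
3. *Rotation.* Let $a_0=Af_1/4$. For $j=0,\dots,T-1$, obtain $c_j$ by rotating $a_j/\|a_j\|$ counterclockwise through $\arccos(-\theta)$ in the plane of $f_1,f_2$. Present the payload $c_j/2$ and set $a_{j+1}=a_j+c_j/2$.

The comparison vector is $c_j$ at step $j$ of a rotation stage, and zero at all other trials. Nothing in this construction depends on the algorithm's random choices.

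Since $\|a_{j+1}\|\ge\|a_j\|-\theta/2$, we have $\|a_j\|\ge A/8$ for $j\le T$. Also, normalizing two nonzero vectors $a,a'$ leaves them at distance at most $2\|a-a'\|/\|a\|$. Thus

$$a_j^\top c_j=-\theta\|a_j\|\le-\frac{A^2}{32T},\qquad\|c_{j+1}-c_j\|\le\frac8A.\tag{6}$$

### 3.2 Analysis

The selection stage produces a long vector in a random coordinate direction. The proof is in Appendix B.

**Lemma 6.** *Conditionally on any history of the earlier cycles, with probability $1-o(1)$ the selection stage ends with $\bar w=Ae_I$ for some $I\le N$.*

**Theorem 7.** *Let $\varepsilon$ be sufficiently close to 1, and put $B=\lceil r^{-2}\rceil$ and $\Lambda=\frac1{400}\sqrt{\ln\frac1{1-\varepsilon}}$. For every real $C$ there are examples with unit-norm instances, and comparison vectors with $U=1\le r\sqrt B$, such that*

$$\varepsilon\,\mathbb EM>\mathbb ED+\Lambda\,S_{\rm tot}\sqrt B+C.$$

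*In particular, (1) is false for all $\varepsilon$ sufficiently close to 1.*

**Proof:** Fix a cycle and condition on a history for which the conclusion of Lemma 6 holds. We first show that, with probability $1-o(1)$, all $T$ rotation trials are mistakes.

Let $R$ be the running sum of the payloads evicted since the end of selection. The last two stages have $NA+T\le2T$ trials, during which $\|\bar w\|\le A+2T\le3T$. An evicted payload has conditional mean $\bar w/B$, so these means contribute at most $6T^2/B=O(B^{0.2})$ to $\|R\|$. The rest of $R$ is a martingale $X_j$ whose final second moment is at most $T/2$. Doob's maximal inequality, $\mathbb P(\max_j\|X_j\|\ge\lambda)\le\mathbb E\|X_{\rm final}\|^2/\lambda^2$, shows that with probability $1-o(1)$,

$$\|R\|\le B^{1/3}\quad\text{throughout both stages.}\tag{7}$$

Assume (7). Blocks $i<I$ consist of ties with $\bar w^\top v_t=A>b$, so they cause no mistakes. After $j<A$ mistakes in block $I$,

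$$\bar w^\top(f_1-e_I)\le-A+j/2+\sqrt2\,B^{1/3}<0.$$

So every trial of that block is a mistake, and the block ends with $\bar w=\frac{3A}4e_I+a_0-R$. Blocks $i>I$ cause no mistakes, because $\bar w^\top(f_1-e_i)\ge A/4-\sqrt2\,B^{1/3}>0$.

If the first $j$ rotation trials are mistakes, then $\bar w=\frac{3A}4e_I+a_j-R$. By (6),

$$\bar w^\top c_j\le-\frac{A^2}{32T}+B^{1/3}<0,$$

since $A^2/T$ has order $B^{0.4}\ln B$. By induction, all rotation trials are mistakes.

We now count the contribution of one cycle. The hinge loss is $1/2$ on rotation trials and $1$ elsewhere, so the cycle adds at least $(1/2-o(1))T$ to $\mathbb E[M-D]$. It has $O(B^{1.05}\ln B)$ trials and $1-\varepsilon=O(B^{-1/2})$, so it adds $o(T)$ to $(1-\varepsilon)M$.

By (6), the cycle adds at most $2+8T/A$ to $S_{\rm tot}$. Since $\ln B\ge2\ln\frac1{1-\varepsilon}$,

$$\Lambda\sqrt B\Bigl(2+\frac{8T}A\Bigr)\le\frac{240+o(1)}{400\sqrt2}\,T\le0.43\,T.$$

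Summing over cycles and allowing for the first $B$ trials, we obtain for large $B$

$$\varepsilon\,\mathbb EM-\mathbb ED-\Lambda S_{\rm tot}\sqrt B\ \ge\ 0.06\,KT-B.$$

This exceeds $C$ when $K$ is large. $\square$

The order of $\Lambda$ is exact. Appendix C adds an exponential moment estimate to the proof of Theorem 2 and obtains the following bound.

**Theorem 8.** *Under the assumptions of Theorem 2, inequality (2) also holds with $L=2+\sqrt{2\ln\frac7{1-\varepsilon}}$.*

## 4 Conclusions and open problems

A potential that is concave in the squared distance and Lipschitz in the comparison vector reduces the analysis of RBP to a one-step inequality. It proves the published bound for $\varepsilon\le2/3$. As $\varepsilon\to1$, the shift term must be multiplied by a factor of order $\sqrt{\ln(1/(1-\varepsilon))}$, and such a factor suffices.

Two questions remain. First, we do not know the exact set of $\varepsilon$ for which (1) holds. We have not optimized the value $2/3$, and our counterexample needs a very large budget. Second, the counterexample uses the original definition of $D$ as a sum over mistaken trials. Our upper bounds remain valid if $D$ is summed over all trials, but we do not know whether the extra factor is needed in that weaker statement.

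## Appendix A: Proof of Lemma 1

The quadratics $g(\xi)-\varepsilon$ and $g(\xi)-\varepsilon\xi/L$ are nonnegative provided that $\eta>0$ and

$$\text{(a)}\ \ r^2\le4\eta(1-\eta-\varepsilon),\qquad\text{(b)}\ \ (r+\varepsilon/L)^2\le4\eta(1-\eta).$$

If $\varepsilon\le2/3$, take $\eta=(1-\varepsilon^2)/2$. With $P=(1-\varepsilon^2)(1+\varepsilon)^2$, the conditions become $P\ge1$ and $P\ge1+\varepsilon^2$. Both hold, because $P-1-\varepsilon^2=\varepsilon\bigl(2-\varepsilon(1+\varepsilon)^2\bigr)\ge0$.

If $\delta=1-\varepsilon<1/3$, take $\eta=0.9\,\delta$. Then $r\le0.6\,\delta$, which is (a). For (b), Cauchy–Schwarz gives

$$\bigl(r+\varepsilon\sqrt{3\delta}\bigr)^2\le6r^2+\tfrac65\cdot3\delta\varepsilon^2\le3.6\,\delta\bigl(0.6\,\delta+(1-\delta)^2\bigr)\le3.6\,\delta\,(1-0.9\,\delta).$$

In both cases $\eta\ge r/2$. $\square$

## Appendix B: Proof of Lemma 6

Regard the storage as $B$ slots, with successive evictions given by independent uniform draws of a slot. Call the storage *clean* if all its payloads are zero, as they are at the start of a cycle. Suppose attempt $i$ starts clean. Throughout the attempt, $\bar w=ke_i/2$ for an integer $k$.

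*The alternating trials.* If $k=0$, either payload causes a mistake. Otherwise, only the payload of sign opposite to $k$ does. An eviction changes $k$ by at most one, so $|k|\le2$ by induction.

Each of the $B$ pairs of trials contains a mistake. A given slot escapes the first $B$ draws with probability at most $1/e$. By Markov's inequality, with probability at least $1-2/e>1/4$ these trials end with $J\ge B/2$ nonzero payloads stored. Let $k_0\in[-2,2]$ be the value of $k$ at that point.

*The zero payloads.* These trials are ties, and they are mistakes until $k$ reaches $2A$. If $k$ reaches $2A$, we call the attempt a *success*. Then $\bar w=Ae_i$, and all remaining selection trials are correctly predicted ties.

Imagine continuing the draws forever, replacing each drawn payload by zero. The $J$ nonzero payloads leave in uniformly random order. At their departures, $k$ therefore follows a uniformly random path of $J$ steps $\pm1$ from $k_0$ to $0$, with $q=(J-k_0)/2$ upward steps. By the classical reflection principle, reflecting after the first visit to $2A$ matches the paths that visit $2A$ with all paths from $k_0$ to $4A$. For $J\ge B/2$ and large $B$, the probability of a visit is thus

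$$\frac{\binom J{q+2A}}{\binom Jq}=\prod_{j=1}^{2A}\frac{J-q-j+1}{q+j}\ge\Bigl(1-\frac{16A+4}B\Bigr)^{2A}\ge e^{-36A^2/B}\ge B^{-0.04}.$$

The first $\lceil2B\ln B\rceil$ draws cover all slots except with probability at most $1/B$. When they do, the attempt either succeeds or ends clean. Hence an attempt that starts clean succeeds with probability at least $p=\frac14B^{-0.04}-1/B$, and it ends neither successful nor clean with probability at most $1/B$. The probability that no attempt succeeds is at most $(1-p)^N+N/B=o(1)$. $\square$

## Appendix C: Proof of Theorem 8

Repeat the proof of Theorem 2 with the new $L$ and with $\eta=r/2$. Then $g(\xi)=1-r+\frac r2(\xi-1)^2\ge1-r$, and $\xi\le\rho_t+2$, where $\rho_t=\|w_t\|/\sqrt B$.

The middle expression in (3) is always at most $\ell$, and it is at most $\ell-(1-r)$ when $\rho_t\le L-2$. In (5) we have $1-\eta/2\ge1-r$. If $M'$ counts the mistaken trials $t>\tau$ with $\rho_t>L-2$, we obtain

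$$(1-r)\,\mathbb E[M-M']\le\mathbb ED+L\,S_{\rm tot}\sqrt B+U\sqrt B.$$

Since $(1-r)(1+\varepsilon)/2=\varepsilon$, it suffices to show that $\mathbb EM'\le\frac{1-\varepsilon}2\mathbb EM$. We may assume $\tau<n$, as otherwise $M'=0$.

We use an exponential drift argument in the style of Hajek (1982). Let $V_t=e^{\rho_t^2/2}$. On a trial with an eviction,

$$V_{t+1}=V_t\exp\Bigl(\frac{1+w_t^\top z_t}B-X\Bigr),\qquad X=\frac{(w_t+z_t)^\top Q_t}B.$$

Here $\mathbb E_tX=(\|w_t\|^2+w_t^\top z_t)/B^2$ and $X^2\le(\|w_t\|^2+1)/B^2$. The lemma of Hoeffding (1963) states that $\mathbb Ee^{-X}\le e^{-\mathbb EX+c^2/2}$ whenever $|X|\le c$. Together with $w_t^\top z_t\le0$ and $B\ge2$, it gives

$$\mathbb E_tV_{t+1}\le V_t\exp\Bigl(\frac{5/4-\rho_t^2/2}B\Bigr)\le V_t+\frac{e^{5/4}-V_t}B,$$

where the last step is the convexity bound $e^{y/B}\le1+(e^y-1)/B$. Summing over $t>\tau$ and using $V_{\tau+1}\le e^{1/2}$, we find

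$$\mathbb E\sum_{t>\tau}m_tV_t\le e^{5/4}\,(\mathbb EM-B)+Be^{1/2}\le\tfrac72\,\mathbb EM.$$

Each trial counted by $M'$ has $V_t>e^{(L-2)^2/2}=7/(1-\varepsilon)$. Therefore $\mathbb EM'\le\frac{1-\varepsilon}2\mathbb EM$. $\square$
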